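\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\renewcommand{\baselinestretch}{1.5}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Outside Option Demotion under the Uniform Rank-Minimizing Mechanism
with Refusal: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

This paper concerns the uniform rank-minimizing mechanism in a market where
an agent may give up the assigned object for an outside option. Okumura
(2024) proves that truth-telling is then weakly dominated by every report
that keeps the acceptable objects in place and puts the outside option last,
and that the domination is strict if some object is acceptable and a
capacity condition holds. We give a short, self-contained proof of both
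results. Once the agent's own assignment is minimized out of the objective,
truth-telling differs from such a report only in capping one term at the
true rank of the outside option. Removing the cap either improves weakly on
a sure outside option or deletes some draws in which the agent receives the
outside option. The same argument shows that the conditions for strict
domination are also necessary.

\newpage

\section{Introduction}

A school district or an employer that places people according to their
rankings may judge the result by the sum of the ranks that they obtain. The
uniform rank-minimizing mechanism (hereafter, URM) pursues this objective
directly. It lists all deterministic assignments with the smallest sum of
reported ranks and gives each the same probability.

Okumura (2024) studies the URM when each agent can turn down the assigned
object and take an outside option. The main results of that paper concern
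outside option demotion strategies, which leave the acceptable objects in
their true positions and move the outside option to the end of the list. By
its Theorem 1, every such strategy weakly dominates truth-telling. By its
Theorem 2, the domination is strict if some object is acceptable and the
acceptable objects, together with the object reported right after them, have
fewer copies than there are agents.

We prove both theorems in a simpler way. The idea is to describe an outcome
only by what the \textit{other} agents receive, since the agent under study
then gets the remaining object that stands highest in the agent's report.
Suppose that this object has rank $h$ under a demotion strategy, and let
$\ell$ be the true rank of the outside option. The outside option always
remains, so the corresponding rank under truth-telling is $\min\{h,\ell\}$.
Writing $C$ for the total rank of the others, we see that the two reports
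make the URM minimize
\begin{equation*}
C+h\qquad\text{and}\qquad C+\min\{h,\ell\}
\end{equation*}
over the same finite set. If $h>\ell$ at every minimizer of the second
function, then truth-telling yields the outside option for sure, and the
agent has nothing to lose. Otherwise, the minimizers of the first function
are just those minimizers of the second at which $h\leq\ell$. In that case,
demotion does nothing but delete draws that give the agent the outside
option. This is the whole argument for weak domination. Strict domination
follows by evaluating each of the two functions at one point.

The proof also gives more. It applies to every report that keeps the
acceptable objects in place, and it shows that the conditions for strict
domination by such a report are necessary. With one separate step, we
determine exactly when truth-telling is dominated by any report at all under
the URM with the refusal option.

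\subsection*{Related Literature}

The two domination theorems are due to Okumura (2024), whose proof is the
only earlier one known to us. For weak domination, that proof compares
assignments of all agents through two claims. Claim 1, proved by
contradiction in two cases, says that a truthful optimum in which the agent
gets an acceptable object stays optimal after demotion. Claim 2 bounds the
number of optima after demotion by defining a piecewise map into the
truthful optima, checking that its values are optimal, and checking that it
is injective. For strict domination, the proof combines an exchange argument
with equal treatment of equals (Proposition 1 there), which rests on a lemma
on nonwasteful assignments (Lemma 2 there).

In the present proof, a single equality of sets takes the place of both
claims, and no map between the two sets of optima has to be built. The
exchange argument, the fairness property and the lemma behind it are not
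needed. We do take from Okumura (2024) the plan of comparing the two sets of
optima after setting aside a sure outside option, as well as the profile
that witnesses strictness. The fact that an optimum is determined by what
the others receive also appears there, inside the injectivity check. What we
add is to use that fact at the outset, which exposes the cap
$\min\{h,\ell\}$.

Featherstone (2020) is an earlier source of the idea of ranking the outside
option last. As summarized by Okumura (2024), that paper shows that one such
report, the full extension, is optimal for an agent who can refuse and who
has little information about preferences and capacities. P\'{a}pai (2026)
shows that, under rank-based welfare maximization with a report-dependent
rank for the outside option, obtaining an object may require listing further
objects below it. Without the refusal option, Nikzad (2022) obtains Bayesian
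incentive compatibility in uniform markets, and Troyan (2024) obtains
non-obvious manipulability. Our proof of strictness uses the elementary fact
that, under identical reports, any distribution of the best copies minimizes
the total rank. This is Lemma 1 in the 2022 preprint of Troyan (2024); we
include the argument.

\section{Model}

The setting is that of Okumura (2024). There are a finite set $\mathcal{A}$
of $n$ agents and a finite set $\mathcal{O}$ of object types. Type $o$ comes
in $q_{o}\geq 1$ copies. One type, $\varnothing\in\mathcal{O}$, is the
\textbf{outside option}, and $q_{\varnothing}\geq n$.

Agent $a$ reports a strict ranking
$p_{a}=(p_{a}^{1},\ldots,p_{a}^{|\mathcal{O}|})$ of $\mathcal{O}$, best type
first, and we write $R(o,p_{a})=k$ when $p_{a}^{k}=o$. A profile of reports
is written $p=(p_{a},p_{-a})$. The \textbf{true preference order} of $a$ is
$r_{a}$, and reporting it is called \textbf{truth-telling}. A type is
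\textbf{truly acceptable} for $a$ if it precedes $\varnothing$ in $r_{a}$,
and \textbf{truly unacceptable} if it follows $\varnothing$.

A \textbf{deterministic assignment} is a map
$y:\mathcal{A}\rightarrow\mathcal{O}$ that sends at most $q_{o}$ agents to
each type $o$. Its total rank at $p$ is
\begin{equation*}
RV(y,p)=\sum_{a\in\mathcal{A}}R(y(a),p_{a}).
\end{equation*}
Lotteries over types are compared by first-order stochastic dominance. That
is, $a$ \textbf{weakly prefers} a lottery $x$ to a lottery $x^{\prime}$ if
\begin{equation}
\sum_{o:\,R(o,r_{a})\leq k}x_{o}\geq\sum_{o:\,R(o,r_{a})\leq k}x_{o}^{\prime}
\qquad\text{for }k=1,\ldots,|\mathcal{O}|,  \label{sd}
\end{equation}
and \textbf{strictly prefers} $x$ if, in addition, one of these inequalities
is strict.

\section{Rank-minimizing Mechanism}

At a profile $p$, the \textbf{URM} draws uniformly from the deterministic
assignments that minimize $RV(\cdot,p)$.\footnote{Okumura (2024) asks them
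to minimize the expected total rank among all random assignments, that is,
among nonnegative matrices with row sums $1$ and column sums at most
$q_{o}$. This defines the same mechanism, because the objective is linear
and each such matrix is a convex combination of deterministic assignments
(Kojima and Manea, 2010).}

We now restate this rule from the viewpoint of one agent. Fix $a$ and
$p_{-a}$. Let $\mathcal{Z}$ be the set of maps
$z:\mathcal{A}\setminus\{a\}\rightarrow\mathcal{O}$ that respect the
capacities. A type $o$ is \textbf{vacant} at $z$ if $z$ sends fewer than
$q_{o}$ agents to it. Since $q_{\varnothing}\geq n$, the outside option is
always vacant. Put
\begin{equation*}
C(z)=\sum_{b\neq a}R(z(b),p_{b}),\qquad
h(z,p_{a})=\min\{k:p_{a}^{k}\text{ is vacant at }z\}.
\end{equation*}
Neither $\mathcal{Z}$ nor $C$ depends on the report of $a$.

\begin{lemma}
At $(p_{a},p_{-a})$, the URM draws $z$ uniformly from the minimizers of
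$C(z)+h(z,p_{a})$ over $\mathcal{Z}$, and gives $a$ the type in position
$h(z,p_{a})$ of $p_{a}$.
\end{lemma}

All proofs are collected in the Appendix.

\section{Refusal option}

After the draw, an agent keeps the assigned type if it is truly acceptable
and takes $\varnothing$ otherwise. Fix an agent $a$, and let
\begin{equation*}
\ell=R(\varnothing,r_{a}).
\end{equation*}
Let $G_{o}(p)$ be the probability that $a$ ends up with $o$ when the URM is
run at $p$ and $a$ behaves in this way. Truth-telling is \textbf{weakly
dominated} by $p_{a}$ if $a$ weakly prefers the lottery $G(p_{a},p_{-a})$ to
$G(r_{a},p_{-a})$ for every $p_{-a}$. It is (strictly) \textbf{dominated} by
$p_{a}$ if, in addition, the preference is strict for some $p_{-a}$.

We call a report $d_{a}$ an \textbf{extension} of $r_{a}$ if
$d_{a}^{k}=r_{a}^{k}$ for all $k<\ell$. An \textbf{outside option demotion
strategy} (hereafter, \textbf{ODS}) is an extension that ranks $\varnothing$
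last. Given an extension $d_{a}$ and a profile $p_{-a}$, write
$h_{r}(z)=h(z,r_{a})$ and $h_{d}(z)=h(z,d_{a})$, and let
\begin{equation*}
T=\argmin_{z\in\mathcal{Z}}\,\bigl(C(z)+h_{r}(z)\bigr),\qquad
D=\argmin_{z\in\mathcal{Z}}\,\bigl(C(z)+h_{d}(z)\bigr).
\end{equation*}
By Lemma 1, the URM draws from $T$ under truth-telling and from $D$ under
$d_{a}$. A small market used by Okumura (2024) illustrates how these sets
are related.

\subsubsection*{Example 1}

Let $\mathcal{A}=\{a,b,c\}$, $\mathcal{O}=\{o_{1},o_{2},\varnothing\}$ and
$q_{o_{1}}=q_{o_{2}}=1$. Let $r_{a}=p_{b}=(o_{1},\varnothing,o_{2})$ and
$p_{c}=(o_{2},o_{1},\varnothing)$. Then $\ell=2$, and the only ODS of $a$ is
$d_{a}=(o_{1},o_{2},\varnothing)$. The seven elements $(z(b),z(c))$ of
$\mathcal{Z}$ have the following values:
\begin{equation*}
\begin{array}{c|ccccccc}
 & (\varnothing,o_{2}) & (o_{1},o_{2}) & (o_{1},\varnothing) &
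(\varnothing,o_{1}) & (\varnothing,\varnothing) & (o_{2},o_{1}) &
(o_{2},\varnothing) \\ \hline
C & 3 & 2 & 4 & 4 & 5 & 5 & 6 \\
h_{d} & 1 & 3 & 2 & 2 & 1 & 3 & 1 \\
h_{r} & 1 & 2 & 2 & 2 & 1 & 2 & 1
\end{array}
\end{equation*}
The row $h_{r}$ is the row $h_{d}$ capped at $2$. The set $T$ consists of
the first two columns, in which $a$ receives $o_{1}$ and $\varnothing$,
respectively. Lifting the cap removes the second column, so $D$ consists of
the first alone. The probability that $a$ obtains $o_{1}$ thus rises from
$1/2$ to $1$.

\bigskip

We turn to the general statements.

\begin{theorem}
Under the URM with the refusal option, truth-telling is weakly dominated by
every extension of $r_{a}$, and in particular by every ODS.
\end{theorem}

The proof also identifies the gain. At any $p_{-a}$ where truth-telling does
not yield $\varnothing$ for sure, an extension multiplies the probabilities
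of all truly acceptable types by the same factor $|T|/|D|\geq 1$.

\begin{theorem}
Under the URM with the refusal option, truth-telling is dominated by an
extension $d_{a}$ of $r_{a}$ if and only if
\begin{equation}
\ell\geq 2\qquad\text{and}\qquad\sum_{k=1}^{\ell}q_{d_{a}^{k}}<n.
\label{cap}
\end{equation}
\end{theorem}

Theorem 2 of Okumura (2024) assumes that $a$ has a truly acceptable type,
and a truly unacceptable type $o^{\prime}$ with
\begin{equation}
\sum_{k<\ell}q_{r_{a}^{k}}+q_{o^{\prime}}<n.  \label{ok}
\end{equation}
It concludes that every ODS with $o^{\prime}$ in position $\ell$ dominates
truth-telling. Such an ODS satisfies (\ref{cap}), so that theorem is
contained in the ``if'' part above.

When these assumptions fail, one may ask whether a report that is not an
extension can dominate truth-telling. The answer is no. The following result
is a complement and plays no part in the proofs of Theorems 1 and 2.

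\begin{proposition}
Under the URM with the refusal option, truth-telling is dominated by some
report if and only if $\ell\geq 2$ and (\ref{ok}) holds for some truly
unacceptable type $o^{\prime}$.
\end{proposition}

\section{Concluding Remarks}

Under the URM, reporting the outside option in its true position limits what
the mechanism pays for leaving an agent without an acceptable object.
Demotion lifts that limit, and the right to refuse makes doing so harmless
to the agent. Both domination theorems follow from this observation.

Uniform tie-breaking matters for the argument. It ensures that deleting some
draws leaves the relative weights of the remaining ones unchanged. Our
results are therefore about the URM, and we make no claim about other fair
rank-minimizing mechanisms, such as the modified rule that Okumura (2024)
proposes in order to keep truth-telling undominated.

\section*{References}

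\begin{description}
\item Featherstone, C. 2020. Rank efficiency: Modeling a common policymaker
objective. Working paper, University of Pennsylvania.

\item Kojima, F., Manea, M. 2010. Incentives in the probabilistic serial
mechanism. Journal of Economic Theory 145(1), 106--123.

\item Nikzad, A. 2022. Rank-optimal assignments in uniform markets.
Theoretical Economics 17, 25--55.

\item Okumura, Y. 2024. Strategic Analysis of Fair Rank-Minimizing
Mechanisms with Agent Refusal Option. arXiv preprint, first posted August
2024. Statement numbers refer to the revised text.

\item P\'{a}pai, S. 2026. Singleton-Attainability and Transparent Access in
Matching. arXiv:2609.27293.

\item Troyan, P. 2024. (Non-)obvious manipulability of rank-minimizing
mechanisms. Journal of Mathematical Economics 113, 103015. Preprint of June
2022: arXiv:2206.11359.
\end{description}

\newpage

\section*{Appendix}

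\subsection*{Proof of Lemma 1}

A deterministic assignment is a pair $(z,o)$, where $z\in\mathcal{Z}$ and
the type $o$ given to $a$ is vacant at $z$. Its total rank is
$C(z)+R(o,p_{a})$. For each $z$, exactly one vacant type minimizes this sum,
namely the one in position $h(z,p_{a})$. Thus the minimizing pairs
correspond one-to-one to the minimizers of $C(z)+h(z,p_{a})$.
\textbf{Q.E.D.}

\subsection*{Proof of Theorem 1}

Fix an extension $d_{a}$ and a profile $p_{-a}$. The two reports agree
before position $\ell$, and $r_{a}^{\ell}=\varnothing$ is always vacant.
Hence
\begin{equation}
h_{r}(z)=\min\{h_{d}(z),\ell\}\qquad\text{for all }z\in\mathcal{Z}.
\label{key}
\end{equation}
Consequently, a given draw $z$ leaves $a$ with the same final type under
both reports: the truly acceptable type $r_{a}^{h_{d}(z)}$ if
$h_{d}(z)<\ell$, and $\varnothing$, possibly after a refusal, otherwise. As
$a$ never ends up below $\varnothing$, (\ref{sd}) follows once we show that
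no truly acceptable type loses probability when $T$ is replaced by $D$.

If $h_{d}>\ell$ throughout $T$, then truth-telling yields $\varnothing$ for
sure, and there is nothing to prove. Otherwise, let $m$ be the minimum of
$C+h_{r}$. By (\ref{key}),
\begin{equation*}
C(z)+h_{d}(z)\geq C(z)+h_{r}(z)\geq m,
\end{equation*}
with equality throughout exactly when $h_{d}(z)\leq\ell$ and $z\in T$. Such
a $z$ exists in the present case, so
\begin{equation*}
D=\{z\in T:h_{d}(z)\leq\ell\}.
\end{equation*}
Every draw in $T\setminus D$ leaves $a$ with $\varnothing$. Since draws are
uniform, the probability of each truly acceptable type is multiplied by
$|T|/|D|\geq 1$. \textbf{Q.E.D.}

\subsection*{Proof of Theorem 2}

Suppose that (\ref{cap}) holds. By Theorem 1, we need only one profile with
a strict gain. Let all other agents report $d_{a}$. Number the copies of all
types from best to worst according to $d_{a}$, let
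$s_{1}\leq s_{2}\leq\cdots$ be their ranks in $d_{a}$, and put
$S=s_{1}+\cdots+s_{n}$. Condition (\ref{cap}) says that
$1=s_{1}<\ell<s_{n}$. Since $C(z)+h_{d}(z)$ adds the ranks of $n$ distinct
copies, it is at least $S$ for every $z$.

Giving the others copies $2,\ldots,n$ makes $h_{d}=1$ and $C+h_{d}=S$. This
draw lies in $D$, so under $d_{a}$ the agent obtains the truly acceptable
type $r_{a}^{1}$ with positive probability. Giving the others copies
$1,\ldots,n-1$ makes $C+h_{r}\leq S-s_{n}+\ell<S$. Hence
$C+h_{r}<S\leq C+h_{d}$ on $T$, and (\ref{key}) forces $h_{r}=\ell$ on $T$.
Truth-telling thus yields $\varnothing$ for sure, and (\ref{sd}) is strict
for $k=1$.

Conversely, suppose that (\ref{cap}) fails, and take any $p_{-a}$. If
$\ell=1$, then $a$ always ends up with $\varnothing$. If the first $\ell$
types of $d_{a}$ have at least $n$ copies in total, then one of them is
vacant at every $z$, so $h_{d}=h_{r}$ by (\ref{key}), and $D=T$. Either way,
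the two reports give $a$ the same final lottery. \textbf{Q.E.D.}

\subsection*{Proof of Proposition 1}

If the stated condition holds, apply Theorem 2 to an ODS with $o^{\prime}$
in position $\ell$. Conversely, if an extension $d_{a}$ dominates
truth-telling, then (\ref{cap}) holds. Since $q_{\varnothing}\geq n$, the
type $o^{\prime}=d_{a}^{\ell}$ is not $\varnothing$, so it is truly
unacceptable and satisfies (\ref{ok}).

It remains to show that a report $p_{a}$ that is not an extension cannot
dominate truth-telling. As in Lemma 3 of Okumura (2024), we look at the
first position $k$ where $p_{a}$ and $r_{a}$ differ; here $k<\ell$. Let $Q$
be the total number of copies of their common first $k-1$ types. If
$Q\geq n$, then one of these types is vacant at every $z$. By Lemma 1, the
two reports then give the same lottery at every $p_{-a}$.

If $Q<n$, let $Q$ of the other agents report $r_{a}$, and let the rest rank
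$\varnothing$ first. The latter receive $\varnothing$ in every minimizing
assignment. Whether $a$ reports $r_{a}$ or $p_{a}$, the remaining $Q+1$
agents agree on the ranks of those $Q$ copies, which are less than $k$, and
give every other copy a rank of at least $k$. Their total rank is therefore
minimized exactly when they use all $Q$ copies and the one agent left over,
who may be any of them, receives his or her reported $k$th type. Under
$r_{a}$, agent $a$ surely ends up with a type of true rank at most $k$.
Under $p_{a}$, with positive probability $a$ ends up with $p_{a}^{k}$ or
$\varnothing$, both of which have true rank greater than $k$. Thus
(\ref{sd}) fails at $k$. \textbf{Q.E.D.}

\end{document}
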